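\documentclass[prl,twocolumn]{revtex4}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ed}{E^{\mathrm{dist}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{The discord bound on distributed entanglement is complete for single-system carriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sending a quantum system from one laboratory to another changes their relative entropy of entanglement by at most the relative entropy of discord of that system. For pure states this is the Araki--Lieb inequality, which is accompanied by further laws such as strong subadditivity. We ask which laws accompany it for mixed states. For $n$ systems of finite but unrestricted dimension, we list the entanglement across every bipartition and the discord of every single system with the rest. We prove that, for every $n$, the closure of the set of such lists is the polyhedral cone defined by the discord bound and nonnegativity alone. Every list in the cone that obeys the discord bound strictly is attained exactly, with almost all of the entanglement across each bipartition distillable. The main ingredient is a superposition of the words of a Behrend-type code, mixed with classical noise. Discord cannot be replaced by dimension in this statement, since the distillable entanglement of four qudits obeys an additional inequality.
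\end{abstract}

\maketitle

\emph{Introduction.---}Two laboratories can become entangled by exchanging a carrier that is never entangled with them~\cite{CVDC}. The change of entanglement is therefore not controlled by the entanglement of the carrier~\cite{EXCESSIVE}. Chuan \emph{et al.}~\cite{CHUAN} and Streltsov \emph{et al.}~\cite{SKB} proved that it is controlled by the discord of the carrier. In Ref.~\cite{CHUAN} it was also observed that, for pure states, this \emph{discord bound} becomes the Araki--Lieb inequality~\cite{AL}, so that it extends the subadditivity of entropy to mixed states.

Subadditivity is only the first of the constraints on the entanglement of a pure state across its bipartitions, or \emph{cuts}. Strong subadditivity~\cite{LR} completes the list of linear inequalities for up to four systems~\cite{PIPPENGER}, and larger entropy cones are still being explored~\cite{FANIZZA}. For mixed states, D\"ur and Cirac~\cite{DC} showed that the cuts can be declared separable or distillable in any pattern. Their states are built on one Greenberger--Horne--Zeilinger (GHZ) superposition, and all their entanglement is lost when one system is measured. The discord bound permits much more. It allows entanglement to accumulate over many transfers, to a level far above the discord of any one carrier, and to disappear again over the next transfers.

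This suggests two questions. \emph{If the discord bound plays the role of subadditivity for mixed states, what plays the role of strong subadditivity? Which amounts of entanglement across the cuts of a state are compatible with given discords of its systems?}

We answer both for any number of systems, when the local dimensions are finite but unrestricted and discord is measured on one system at a time. There is no further inequality: everything that the discord bound permits can be approached, and the entanglement can be taken to be almost entirely distillable. As a consequence we obtain the least discord that each system needs in order to support prescribed amounts of entanglement across all cuts. We also show that the corresponding statement fails for distillable entanglement if the systems are limited by dimension instead of discord.

\emph{Definitions.---}All systems are finite dimensional and logarithms are binary. We write $S(\rho)$ for the von Neumann entropy and $S(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. Let $\rho$ be a state of systems $1,\dots,n$, with $n\ge2$. For a set $T$ of systems with complement $\bar T$, the relative entropy of entanglement~\cite{VP} is
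\[
\cE_T(\rho)=\min_{\sigma}S(\rho\|\sigma),
\]
where $\sigma$ is separable across $T:\bar T$. It is zero if either side is empty, and we speak of a cut when neither is. The relative entropy of discord~\cite{DEFICIT,MODI} of system $i$ with all the others is
\[
\cD_i(\rho)=\min_{\Pi_i}S(\rho\|\Pi_i(\rho))=\min_{\Pi_i}S(\Pi_i(\rho))-S(\rho),
\]
where $\Pi_i$ dephases system $i$ in an orthonormal basis.

We also use an operational quantity. Consider protocols of local operations and classical communication (LOCC) between $T$ and $\bar T$ that turn one copy of $\rho$, with probability $q_k$, into an exactly maximally entangled state of known Schmidt rank $d_k\ge1$. The \emph{yield} $\cY_T(\rho)$ is the supremum of $\sum_kq_k\log d_k$. The distillable entanglement $\Ed_T$ satisfies $\cY_T\le\Ed_T\le\cE_T$~\cite{VP,HHH}.

\emph{Entanglement profiles.---}Suppose that Alice holds the systems in $T$ and Bob holds the others. The function $T\mapsto\cE_T(\rho)$, which we call the \emph{profile} of $\rho$, records their entanglement after every possible sequence of transfers. The discord bound~\cite{CHUAN,SKB} states that
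\begin{equation}
\label{BOUND}
|\cE_{T\cup\{i\}}(\rho)-\cE_T(\rho)|\le\cD_i(\rho)\qquad(i\notin T).
\end{equation}
Accordingly, we call a function $f$ on the subsets of $\{1,\dots,n\}$ and a vector $w=(w_1,\dots,w_n)$ an \emph{admissible} pair if, for all $T$ and all $i\notin T$,
\begin{subequations}
\label{ADM}
\begin{gather}
f(\emptyset)=0,\qquad f(T)=f(\bar T)\ge0,\label{ADM1}\\
|f(T\cup\{i\})-f(T)|\le w_i.\label{ADM2}
\end{gather}
\end{subequations}
The pair is \emph{strictly admissible} if all the inequalities \eqref{ADM2} are strict; $f$ may still vanish on some cuts. Our main result is the following converse of Eq.~\eqref{BOUND}, proved in the Appendix.

\begin{theorem}
\label{TH1}
Let $n\ge2$, let $(f,w)$ be strictly admissible, and let $\epsilon>0$. There is a state $\rho$ of $n$ finite-dimensional systems such that, for all $T$ and $i$,
\begin{equation}
\begin{gathered}
\cE_T(\rho)=f(T),\qquad\cD_i(\rho)=w_i,\\
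\cY_T(\rho)\ge(1-\epsilon)f(T).
\end{gathered}
\end{equation}
Hence the closure of the set of lists $\big((\cE_T)_T,(\cD_i)_i\big)$, taken over states of all finite dimensions, is the cone of admissible pairs.
\end{theorem}

The state is exactly separable across every cut on which $f$ vanishes. Across the other cuts, every measure between $\cY_T$ and $\cE_T$ equals $f(T)$ up to a relative error $\epsilon$. This includes the distillable entanglement and the regularized relative entropy of entanglement.

\emph{Absence of a strong subadditivity.---}Let $F$ be a continuous function of the quantities $\cE_T$ and $\cD_i$. By Theorem~\ref{TH1}, the inequality $F\ge0$ holds for all states in all finite dimensions if and only if it follows from Eqs.~\eqref{ADM}. For linear $F$ this can be decided by a linear program. The states of Ref.~\cite{DC} already show that profiles violate strong subadditivity itself. Theorem~\ref{TH1} shows that correcting it by terms in the $\cD_i$, linear or not, can give nothing beyond Eqs.~\eqref{ADM}.

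The theorem does not cover discord under joint measurements of several systems, but the most direct extension fails there too. For pure states of $ABCD$, strong subadditivity bounds $\cE_B+\cE_{ABC}$ by the sum of the discords of the composite systems $AB$ and $BC$. The Smolin state~\cite{SMOLIN} is classical on every pair in the Bell basis, so both discords vanish, while $\cE_B>0$.

\emph{Discord cost of a profile.---}Given any $f$ obeying Eq.~\eqref{ADM1}, let
\begin{equation}
w_i^*(f)=\max_{T\not\ni i}|f(T\cup\{i\})-f(T)|
\end{equation}
be the largest change that a transfer of system $i$ must produce. Every state with profile $f$ has $\cD_i\ge w_i^*(f)$. By Theorem~\ref{TH1}, for every $\delta>0$ some state with profile $f$ has $\cD_i=w_i^*(f)+\delta$ for all $i$ at once. Thus there is no trade-off between the carriers, and the discord needed for the most demanding transfer of a system suffices for all its other transfers.

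\emph{Erasing entanglement cut by cut.---}The main step of the proof uses states of the form
\begin{equation}
\label{STATE}
\rho=p\Big(\proj{\psi}+\sum_{z\in J}\proj{z}\Big),\quad
\ket{\psi}=\sum_{x\in\cC}\frac{\ket{x}}{\sqrt{|\cC|}},
\end{equation}
where $\cC$ and $J$ are disjoint sets of words $x=(x_1,\dots,x_n)$ and $p=1/(1+|J|)$. The code $\cC$ makes $\ket\psi$ highly entangled across every cut, while the size of the $i$th alphabet limits $\cD_i$. The noise then removes the unwanted entanglement. If $J$ contains the spliced words $(x_U,y_{\bar U})$ and $(y_U,x_{\bar U})$, the coherence between $x$ and $y$ costs no entanglement across $U:\bar U$. This mechanism is familiar from Refs.~\cite{VT,DC,CVDC}.

The difficulty is that noise added for a cut $U$ can also act on another cut $T$, because a word may be a splice in two different ways. If a cut is to carry much more entanglement than the discord of one system, the code must be much larger than its alphabets, and such coincidences are then hard to avoid. We use the idea behind Behrend's progression-free sets~\cite{BEHREND} and the Ruzsa--Szemer\'edi graphs~\cite{RS}: a quadratic constraint costs few words but makes configurations rigid. As in the work of Gowers and Janzer~\cite{GJ}, we fix a whole Gram matrix. Our rigidity argument imposes different conditions on the real coefficients of the code for different pairs of cuts. We therefore leave the coefficients as indeterminates and evaluate them separately for each pair. Real lifts and totally real number fields have recently been used to construct codes in Ref.~\cite{YEKHANIN}.

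\emph{Discord versus dimension.---}Since $\cD_i\le\log d_i$ for a system of dimension $d_i$, one may ask whether the states of Theorem~\ref{TH1} can be chosen with $\log d_i$ close to $w_i$ when the $w_i$ are large. In general they cannot. Theorem~\ref{TH2} in the Appendix shows that four systems of dimension $d$ obey
\begin{equation}
\label{DIM}
4\Ed_{AB}\le\Ed_{AC}+\Ed_{AD}+6\log d,
\end{equation}
whereas Eqs.~\eqref{ADM} with $w_i=\log d$ allow $f(AB)=2\log d$ and $f(AC)=f(AD)=0$.

\emph{Examples.---}The Appendix describes three families of profiles. For three systems, Bell pairs and the state of Ref.~\cite{CVDC} already generate all profiles at the least discord cost. For $2k$ systems with discord arbitrarily close to one bit each, one cut can carry $k$ ebits while every cut that takes equally many systems from its two sides is separable. Finally, when systems are sent one by one, the entanglement can rise and return to zero repeatedly, independently of the order of sending.

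\emph{Conclusions.---}For any number of systems, the discord bound and nonnegativity generate all continuous, dimension-independent inequalities between the entanglement across the cuts and the discords of single systems. The mixed-state counterpart of the entropy cone is thus an explicit polyhedral cone.

We have not tried to economize on the local dimensions, which are very large. We have not shown that pairs saturating Eq.~\eqref{ADM2} are always attained rather than approached. It would be interesting to determine the larger cone that includes the discord of composite carriers, and to know whether the entanglement cost can be made to follow the prescribed profile as well.

\section{Appendix}

We first prove Theorems~\ref{TH1} and~\ref{TH2}, and then give the examples.

\subsection{Theorems}

Theorem~\ref{TH1} rests on four lemmas. The first is linear algebra, the second constructs the code, the third analyzes the state \eqref{STATE}, and the fourth adjusts the discords.

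Let $P_1,\dots,P_4$ partition the column indices of a real matrix $V$ with $r\ge1$ rows, and let $V_j$ consist of the columns in $P_j$. We call $V$ \emph{rigid} if $X=0$ is the only real $r\times r$ matrix with
\begin{equation}
\label{RIGID}
X+X^\top\ge0,\quad V_1^\top XV_3=0,\quad V_2^\top XV_4=0.
\end{equation}
A rigid matrix has rank $r$, since $v^\top V=0$ makes $X=vv^\top$ a solution.

\begin{lemma}
\label{LEM_RIGID}
If $r\le\min(|P_1|,|P_3|)+\min(|P_2|,|P_4|)$, the rigid matrices form a nonempty open set.
\end{lemma}

\begin{proof}
Given a convergent sequence of nonrigid matrices, choose solutions $X$ of unit norm. A subsequence of these converges to a nonzero solution for the limit matrix. This proves openness, and it remains to find one rigid matrix.

Write $r=k+l$ with $k\le\min(|P_1|,|P_3|)$ and $l\le\min(|P_2|,|P_4|)$. By symmetry assume $k\le l$. Let $\Sigma$ be the $k\times l$ matrix with distinct diagonal entries $s_1,\dots,s_k\in(0,1)$ and zeros elsewhere. Up to additional zero columns, take
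\[
V_1=\binom{I_k}{0},\quad V_3=\binom{I_k}{-\Sigma^\top},
\]
\[
V_2=\binom{0}{I_l},\quad V_4=\binom{-\Sigma}{I_l}.
\]
For $X=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ the equalities in \eqref{RIGID} read $a=b\Sigma^\top$ and $d=c\Sigma$. They give $\Tr(XQ)=0$ for the positive definite matrix
\[
Q=\begin{pmatrix}I_k&-\Sigma\\-\Sigma^\top&I_l\end{pmatrix}.
\]
Hence $\Tr[(X+X^\top)Q]=0$, and $X+X^\top\ge0$ forces $X$ to be antisymmetric. Then $c=-b^\top$, and both $b\Sigma^\top$ and $b^\top\Sigma$ are antisymmetric. The second condition gives $b_{ij}=0$ for $j>k$. For $i,j\le k$ the two conditions give
\[
s_jb_{ij}+s_ib_{ji}=0,\qquad s_ib_{ij}+s_jb_{ji}=0.
\]
Since the $s_i$ are positive and distinct, $b=0$, and so $X=0$.
\end{proof}

In the next two lemmas, $(f,w)$ is an integer-valued admissible pair with all $w_i\ge1$ and with even total weight $\sum_iw_i=2M$. Put $w(T)=\sum_{i\in T}w_i$. Let $\cF$ contain one side $T$ of each cut, chosen so that $w(T)\le M$. Iterating Eq.~\eqref{ADM2} gives
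\begin{equation}
\label{LIP}
|f(T)-f(U)|\le w(T\triangle U),
\end{equation}
where $\triangle$ is the symmetric difference. In particular, $f(T)\le w(T)\le M$ for $T\in\cF$.

\begin{lemma}
\label{LEM_CODE}
There is a sequence of finite sets $\cC$ of words $x=(x_1,\dots,x_n)$, with functions $\pi_T,\kappa_T$ on $\cC$ for $T\in\cF$ and with numbers $\ell\to\infty$ and $\ell'=\ell+o(\ell)$, such that the following hold.

(a) $\log|\cC|\ge M\ell-o(\ell)$. The functions $x_i$, $\pi_T$ and $\kappa_T$ take at most $2^{w_i\ell'}$, $2^{f(T)\ell'}$ and $2^{(M-f(T))\ell'}$ values, respectively.

(b) $x_T$ determines $\pi_T(x)$, and $x_{\bar T}$ determines $x$.

(c) For $U\in\cF$ let
\[
K_U=\{(x'_U,y'_{\bar U}):x',y'\in\cC,\ \pi_U(x')=\pi_U(y')\}.
\]
If $T,U\in\cF$ (possibly equal) and $x,y\in\cC$ satisfy $\kappa_T(x)=\kappa_T(y)$ and $(x_T,y_{\bar T})\in K_U$, then $x=y$.
\end{lemma}

\begin{proof}
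\emph{The code.} Introduce an $M\times M$ matrix $\Theta$ and, for each $T\in\cF$, an $M\times f(T)$ matrix $\Phi(T)$ and an $M\times(M-f(T))$ matrix $\Lambda(T)$. All their entries are independent indeterminates. Let $\nu$ be their number and $R$ the ring of integer polynomials in them. Set
\[
\Gamma=(I_M\ \ \Theta),\qquad H=\binom{-\Theta}{I_M},
\]
so that $\Gamma H=0$. Assign $w_i$ of the indices $1,\dots,2M$ to system $i$. For a set $T$ of systems, $\Gamma_T$ denotes the corresponding columns of $\Gamma$, and $H_T$ the corresponding rows of $H$.

For a large integer $N$, consider the $N\times M$ matrices $\xi$ whose entries are polynomials of degree less than $N$ in each indeterminate, with coefficients in $\{0,\dots,N-1\}$. There are $2^{M\ell}$ of them, where
\[
\ell=N^{\nu+1}\log N.
\]
The entries of $\xi^\top\xi$ have degree less than $2N$ in each indeterminate and coefficients between $0$ and $N^{\nu+3}$. Thus $\xi^\top\xi$ takes $2^{O(N^\nu\log N)}=2^{o(\ell)}$ values. Keep only the matrices $\xi$ that give a fixed most frequent value, and let $\cC$ consist of the corresponding words
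\[
x=\xi\Gamma.
\]
The letter $x_i$ is the block of $w_i$ columns assigned to system $i$. All words have the same Gram matrix $G=x^\top x$. Define
\begin{equation}
\begin{gathered}
\pi_T(x)=x_TH_T\Phi(T)=-x_{\bar T}H_{\bar T}\Phi(T),\\
\kappa_T(x)=\xi\Lambda(T).
\end{gathered}
\end{equation}

\emph{Properties (a) and (b).} The bound on $|\cC|$ follows from the pigeonhole principle. For a fixed $v\in R^M$, the entries of $\xi v$ have degree less than $N+c$ in each indeterminate and coefficients of modulus at most $cN$, with $c$ independent of $N$. Hence $\xi v$ takes at most
\[
2^{\ell'}:=(2cN+1)^{N(N+c)^\nu}=2^{\ell+o(\ell)}
\]
values. Every column of $x$, $\pi_T(x)$ and $\kappa_T(x)$ has the form $\xi v$, and one $c$ serves for all of them. This proves (a).

Every $M\times M$ minor of $\Gamma$ is, up to sign, $1$ or a minor of $\Theta$, and so is nonzero in the domain $R$. As $w(\bar T)\ge M$, the matrix $x_{\bar T}=\xi\Gamma_{\bar T}$ determines $\xi$. This proves (b).

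\emph{Property (c): the constraints.} Let
\[
z=(x_T,y_{\bar T})=(x'_U,y'_{\bar U}),\qquad\pi_U(x')=\pi_U(y'),
\]
and write $\Delta=x-y=\zeta\Gamma$. The second expression for $z$ gives $zH\Phi(U)=\pi_U(x')-\pi_U(y')=0$. The first gives $zH=(z-y)H=\zeta\Gamma_TH_T$. Together with $\kappa_T(x)=\kappa_T(y)$, this yields
\begin{equation}
\label{LINEAR}
\zeta\Lambda(T)=0,\qquad\zeta\Gamma_TH_T\Phi(U)=0.
\end{equation}

Let $P_1,P_2,P_3,P_4$ be the column indices belonging to $T\cap U$, $T\cap\bar U$, $\bar T\cap U$ and $\bar T\cap\bar U$, respectively. Put $Z=x^\top\Delta=G-x^\top y$. If $(a,b)\in P_1\times P_3$, column $a$ of $x$ and column $b$ of $y$ are columns $a$ and $b$ of $x'$, so their inner product is $G_{ab}$. The same holds on $P_2\times P_4$, with $y'$ in place of $x'$. Therefore
\begin{equation}
\label{QUAD}
\begin{gathered}
Z+Z^\top=\Delta^\top\Delta,\\
Z_{ab}=0\ \text{ on }(P_1\times P_3)\cup(P_2\times P_4).
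\end{gathered}
\end{equation}
We show that Eqs.~\eqref{LINEAR} and \eqref{QUAD} force $\Delta$ to vanish on a nonempty open set of real values of the indeterminates. Its entries are polynomials, so this implies $\Delta=0$.

\emph{Property (c): the open set.} Let $r=\max\{f(T)-f(U),0\}$. We have
\begin{multline*}
\min(|P_1|,|P_3|)+\min(|P_2|,|P_4|)\\
=\min\{w(T),w(\bar T),w(T\triangle U),w(T\triangle\bar U)\},
\end{multline*}
and this is at least $r$ by Eqs.~\eqref{ADM1} and \eqref{LIP}. We can therefore choose a real $M\times2M$ matrix with three properties: its first $r$ rows form a rigid matrix (no condition if $r=0$), all its $M\times M$ minors are nonzero, and its first $f(T)$ rows are independent when restricted to the columns of $T$. Indeed, the first property holds on a nonempty open set by Lemma~\ref{LEM_RIGID}, and the other two hold on a dense open set because $f(T)\le w(T)$.

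Write this matrix as $E\Gamma$ with $E$ invertible, which fixes a real value of $\Theta$. Let $e_1,\dots,e_M$ be the rows of $E$. Choose a real $\Lambda(T)$ whose left kernel is spanned by $e_1,\dots,e_{f(T)}$.

The rows of $H_T$ are independent. To see this, note that a row vector supported on $T$ and annihilated by $H$ lies in the row space of $\Gamma$ and vanishes in at least $M$ positions, so it is zero. It follows that the vectors $e_j\Gamma_TH_T$ with $j\le f(T)$ are independent. Since $f(T)-r\le f(U)$, we can choose the first $f(T)-r$ columns of $\Phi(U)$ so that, among these vectors, the $j$th column pairs nontrivially with $e_{r+j}\Gamma_TH_T$ only. Give all remaining indeterminates arbitrary real values.

These columns and those of $\Lambda(T)$ select $M-r$ of the linear equations \eqref{LINEAR} for a row of $\zeta$. At the chosen point their solution space is spanned by $e_1,\dots,e_r$, so they are independent. At all sufficiently close points they remain independent, and their solution space has a basis close to $e_1,\dots,e_r$. If $r=0$, this gives $\Delta=0$ at those points. If $r\ge1$, openness in Lemma~\ref{LEM_RIGID} shows that, at each of those points, the rows of $\Delta$ lie in the row space of a rigid matrix $V$.

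The rows of $Z=x^\top\Delta$ and of $Z^\top=\Delta^\top\Delta-Z$ then lie in this row space too. Hence $Z=V^\top XV$ for some real $X$. As $V$ has rank $r$, Eq.~\eqref{QUAD} implies Eq.~\eqref{RIGID}. Thus $X=0$, so $\Delta^\top\Delta=0$ and $\Delta=0$ at each such point.
\end{proof}

We combine states in two ways. Under tensor products, $\cE_T$ and $\cD_i$ are subadditive and $\cY_T$ is superadditive, directly from the definitions. In a \emph{flagged mixture} $\bigoplus_kq_k\rho_k$, the states $\rho_k$ occupy orthogonal subspaces of every system. Then
\begin{equation}
\label{FLAGS}
\begin{gathered}
\cE_T=\sum_kq_k\cE_T(\rho_k),\qquad\cD_i\le\sum_kq_k\cD_i(\rho_k),\\
\cY_T\ge\sum_kq_k\cY_T(\rho_k).
\end{gathered}
\end{equation}
The equality is the flags property of Ref.~\cite{FLAG}. The inequalities follow by reading $k$ locally and using the measurement or protocol suited to $\rho_k$.

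\begin{lemma}
\label{LEM_STATE}
For all $\lambda,\eta>0$ there is a state such that, for all $T$ and $i$,
\begin{gather*}
(1-\eta)\lambda f(T)\le\cY_T\le\cE_T\le(1+\eta)\lambda f(T),\\
\cD_i\le(1+\eta)\lambda w_i.
\end{gather*}
\end{lemma}

\begin{proof}
Take $\cC$ from Lemma~\ref{LEM_CODE}, and label a basis of system $i$ by the values of $x_i$. Each $K_U$ contains $\cC$. Let $\rho$ be the state \eqref{STATE} with
\[
J=\Big(\bigcup_{U\in\cF}K_U\Big)\setminus\cC.
\]
For a function $g$ on words, let $\Pi_g$ remove the coherences between different values of $g$. Let $h(g)$ be the Shannon entropy of $g(x)$ for uniform $x\in\cC$. The map $\Pi_g$ fixes the noise, which is orthogonal to all words of $\cC$. Hence
\begin{equation}
\label{PINCH}
S(\rho\|\Pi_g(\rho))=S(\Pi_g(\rho))-S(\rho)=p\,h(g).
\end{equation}
Taking $g(x)=x_i$ gives
\begin{equation}
\label{D_UP}
\cD_i(\rho)\le p\,w_i\ell'.
\end{equation}

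Next, fix $T\in\cF$ and take $g=\pi_T$, extended arbitrarily outside $\cC$. We claim that $\Pi_g(\rho)$ is separable across $T:\bar T$. Write $\ket\psi=\sum_v\ket v_T\ket{\phi_v}_{\bar T}$, where $v$ runs over the values of $x_T$. By (b), the vectors $\phi_v$ are mutually orthogonal. Their norms are at most one. For a value $k$ of $\pi_T$, let $L_k$ be the set of $v$ with that value, and let $\ket{\psi_k}=\sum_{v\in L_k}\ket v\ket{\phi_v}$. Then
\[
\Pi_g(\rho)=p\Big(\sum_k\proj{\psi_k}+\sum_{z\in J}\proj z\Big).
\]
Consider the product vector
\[
\ket{\alpha_\theta}=\Big(\sum_{v\in L_k}e^{\mathrm i\theta_v}\ket v\Big)\otimes\Big(\sum_{u\in L_k}e^{-\mathrm i\theta_u}\ket{\phi_u}\Big).
\]
Averaging $\proj{\alpha_\theta}$ over independent uniform phases shows that $\proj{\psi_k}+\Omega_k$ is separable, where
\[
\Omega_k=\sum_{u,v\in L_k,\ u\ne v}\proj v\otimes\proj{\phi_u}.
\]
The vectors $\ket v\ket{\phi_u}$ in these sums are mutually orthogonal and have norm at most one. Their words belong to $K_T$ and, by (b), not to $\cC$, so they belong to $J$. Thus $\sum_{z\in J}\proj z-\sum_k\Omega_k$ is positive. It is also block diagonal in the basis of $T$, and hence separable. This proves the claim, and Eq.~\eqref{PINCH} gives
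\begin{equation}
\label{E_UP}
\cE_T(\rho)\le p\,f(T)\ell'.
\end{equation}

For the yield, partition $\cC$ into the level sets $I$ of $\kappa_T$. By (b), the spaces $\mathrm{span}\{\ket{y_{\bar T}}:y\in I\}$ are orthogonal. The holder of $\bar T$ measures which of them is occupied, if any, and announces $I$. The holder of $T$ then tests the projector onto $\mathrm{span}\{\ket{x_T}:x\in I\}$. If either step fails, they output a product state.

The words that pass both steps are $(x_T,y_{\bar T})$ with $x,y\in I$. By (c), such a word lies in $\cC\cup J$ only if $x=y$. So no noise survives, and the result is $|I|^{-1/2}\sum_{x\in I}\ket{x_T}\ket{x_{\bar T}}$, with probability $p|I|/|\cC|$. The $x_{\bar T}$ in this sum are distinct by (b). The $x_T$ are distinct by (c), because $x_T=y_T$ would give $(x_T,y_{\bar T})=y\in K_T$. The result is therefore maximally entangled of rank $|I|$, and by (a)
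\begin{equation}
\label{Y_LOW}
\begin{split}
\cY_T(\rho)&\ge p\sum_I\frac{|I|}{|\cC|}\log|I|\\
&=p\,[\log|\cC|-h(\kappa_T)]\\
&\ge p\,[f(T)\ell-o(\ell)].
\end{split}
\end{equation}

For large $\ell$, Eqs.~\eqref{D_UP}--\eqref{Y_LOW} and $\cY_T\ge0$ prove the lemma with $p\ell$ in place of $\lambda$. To obtain the given $\lambda$, choose an integer $m\ge\lambda/(p\ell)$ and form the flagged mixture of $\rho^{\otimes m}$, with weight $\lambda/(mp\ell)$, and a pure product state.
\end{proof}

\begin{lemma}
\label{LEM_TUNE}
Let $\rho$ be a state and $w_1,\dots,w_n$ real numbers with $\cD_i(\rho)\le w_i$. There is a fully separable state $\chi$ such that $\cD_i(\rho\otimes\chi)=w_i$ for all $i$.
\end{lemma}

\begin{proof}
Choose an integer $k$ with $\log\frac{k+1}{2}\ge\max_iw_i$. Take a finite ensemble of pure states $\varphi_v$ on $\mathbb C^k$ such that
\[
\sum_vq_v\,\varphi_v\otimes\varphi_v=\frac{I+\mathrm{SWAP}}{k(k+1)}.
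\]
It exists by Carath\'eodory's theorem applied to the Haar average. Give a $k$-dimensional register $Q_i$ to system $i$ and a register $F_i$ to system $i+1$ (modulo $n$). For $s\in[0,1]^n$ let $\chi(s)=\bigotimes_i\chi_i$, where
\[
\chi_i=\sum_vq_v\proj v_{F_i}\otimes\big[s_i\varphi_v+(1-s_i)I/k\big]_{Q_i}.
\]
The function $g_i(s)=\cD_i(\rho\otimes\chi(s))-w_i$ is continuous, since $\cD_i$ is the minimum of a jointly continuous function over a compact set of bases.

If $s_i=0$, the new registers of system $i$ can be measured without disturbing $\chi(s)$, so $g_i(s)\le0$.

If $s_i=1$, apply any $\Pi_i$ and discard everything except $F_iQ_i$. The effect on $\chi_i$ is a measure-and-prepare channel $\cM(\cdot)=\sum_a\Tr(E_a\,\cdot)\tau_a$ on $Q_i$. Its average fidelity obeys the usual estimation bound~\cite{BM}:
\[
\sum_vq_v\Tr[\varphi_v\cM(\varphi_v)]=\sum_a\frac{\Tr E_a+\Tr E_a\tau_a}{k(k+1)}\le\frac2{k+1}.
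\]
Monotonicity of relative entropy and concavity of the logarithm now show that the entropy increase under $\Pi_i$ is at least
\[
\sum_vq_vS(\varphi_v\|\cM(\varphi_v))\ge\log\frac{k+1}2.
\]
Hence $g_i(s)\ge0$.

The Poincar\'e--Miranda theorem~\cite{KULPA} states that continuous functions $g_1,\dots,g_n$ on $[0,1]^n$, with $g_i\le0$ on the face $s_i=0$ and $g_i\ge0$ on the face $s_i=1$, have a common zero. This zero gives $\chi$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{TH1}.} We approximate $f$ from below, supply the missing entanglement with states of D\"ur and Cirac~\cite{DC}, and then raise the discords.

Choose rational $w_i'<w_i$ such that $(f,w')$ is still strictly admissible. For small $\eta>0$, choose a rational function $f'$ obeying Eq.~\eqref{ADM1} and
\[
(1-2\eta)f\le f'\le(1-\eta)f.
\]
If $\eta$ is small enough, $(f',w')$ is admissible. A multiple of it is integer valued with even total weight. Lemma~\ref{LEM_STATE}, with a suitable $\lambda$, thus gives a state $\rho'$ that approximates $(2f',2w')$. In particular,
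\begin{gather*}
2(1-3\eta)f(T)\le\cY_T(\rho')\le\cE_T(\rho')\le2f(T),\\
\cD_i(\rho')\le2(1+\eta)w_i'.
\end{gather*}
The deficit $\delta_T=f(T)-\cE_T(\rho')/2$ lies in $[0,3\eta f(T)]$.

For each cut $T:\bar T$ define the $n$-qubit state
\[
\omega_T=p_0\Big(\proj{\mathrm{GHZ}}+\sum_z\proj z\Big),\qquad p_0=\frac1{2^n-3}.
\]
Here $\ket{\mathrm{GHZ}}=(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$, and $z$ runs over all bit strings except the four that are constant on each of $T$ and $\bar T$. Measuring any one qubit in the computational basis raises the entropy by $p_0$ and leaves a diagonal state. So $\cD_i(\omega_T)\le p_0$ and $\cE_T(\omega_T)\le p_0$. Projecting both sides onto constant strings gives a Bell pair with probability $p_0$, whence $\cE_T(\omega_T)=p_0$. For every other cut, the noise contains both splices of the two GHZ words, and the phase average in Lemma~\ref{LEM_STATE} shows that $\omega_T$ is separable.

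Form the flagged mixture of $\rho'$ with weight $1/2$, of each $\omega_T$ with weight $\delta_T/p_0$, and of a pure product state with the remaining weight. Each cut is counted once, and the remaining weight is positive for small $\eta$. By Eq.~\eqref{FLAGS}, the mixture has
\begin{gather*}
\cE_T=f(T),\qquad\cY_T\ge(1-3\eta)f(T),\\
\cD_i\le(1+\eta)w_i'+3\eta\sum_Tf(T).
\end{gather*}
Take $\eta\le\epsilon/3$ so small that the last bound is at most $w_i$ for all $i$, and apply Lemma~\ref{LEM_TUNE}. The fully separable state $\chi$ can be added and removed by LOCC across every cut, so it changes neither $\cE_T$ nor $\cY_T$. This proves the first assertion.

Every state gives an admissible pair by Eq.~\eqref{BOUND}, and the admissible pairs form a closed set. Each of them is a limit of strictly admissible pairs, obtained by increasing all the $w_i$ slightly. This proves the second assertion.\hfill$\Box$

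\begin{theorem}[On systems of limited dimension]
\label{TH2}
Every state of four systems $A,B,C,D$, each of dimension at most $d$, obeys Eq.~\eqref{DIM}.
\end{theorem}

\begin{proof}
Write $S_T$ for the entropy of the systems in $T$, and $S_0=S_{ABCD}$. We use the hashing inequality $\Ed_T\ge S_T-S_0$~\cite{DW}, the bound $2\Ed_T\le S_T+S_{\bar T}-S_0$~\cite{CW}, and strong subadditivity in the form $S_{AC}+S_{AD}\ge S_C+S_D$~\cite{LR}. The first and third give
\[
\Ed_{AC}+\Ed_{AD}\ge S_C+S_D-2S_0\ge S_{CD}-2S_0.
\]
The second then gives
\begin{align*}
4\Ed_{AB}&\le(S_{CD}-2S_0)+2S_{AB}+S_{CD}\\
&\le\Ed_{AC}+\Ed_{AD}+6\log d.\qedhere
\end{align*}
\end{proof}

\section{Examples}

Below, $\delta>0$ is arbitrary.

\begin{example}
Three systems.
\end{example}
Order the systems so that $f(A)=a$, $f(B)=b$ and $f(C)=c$ satisfy $a\ge b\ge c$. The least discords are
\[
w_A^*=a,\quad w_B^*=\max(b,a-c),\quad w_C^*=\max(c,a-b).
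\]
If $a\le b+c$, the pair $(f,w^*)$ is a nonnegative combination of the lists of the three Bell pairs. Otherwise it is the sum of $b$ times the list of a Bell pair on $AB$, $c$ times that of a Bell pair on $AC$, and $a-b-c$ times the list $f=(1,0,0)$, $w=(1,1,1)$. The state in transit in Ref.~\cite{CVDC} realizes one third of the last list. Lemma~\ref{LEM_CODE} is therefore needed only from four systems on.

\begin{example}
Largest entanglement across one cut, with separability across many others.
\end{example}
Let $n=2k$, fix a set $T_0$ of $k$ systems, and put
\[
f(T)=\big|\,|T\cap T_0|-|T\setminus T_0|\,\big|.
\]
Every transfer changes $f$ by exactly one. Theorem~\ref{TH1} gives a state with this profile and with $\cD_i=1+\delta$. It holds $k$ ebits across $T_0:\bar T_0$, almost all of them distillable. It is separable whenever Alice has equally many systems from $T_0$ and from $\bar T_0$.

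For $k=2$ and $T_0=AB$, the profile is $1$ on single systems, with $f(AB)=2$ and $f(AC)=f(AD)=0$. With all $w_i=1$, the saturated constraints \eqref{ADM} determine this pair up to scale. It thus spans an extreme ray of the cone and cannot be assembled from other lists. By Theorem~\ref{TH2}, a state with this profile and $\Ed_{AB}\ge2(1-\epsilon)$ must contain a system with $\log d\ge\frac43(1-\epsilon)$. This lower bound scales linearly when the profile is rescaled.

\begin{example}
Sending the systems one by one.
\end{example}
Let $g(0)=0$, $g(m)=g(n-m)\ge0$ and $|g(m+1)-g(m)|\le1$. Theorem~\ref{TH1} gives a state with $\cE_T=g(|T|)$ and $\cD_i=1+\delta$. If Alice starts with all the systems and sends them to Bob in any order, their entanglement after $m$ transfers is $g(m)$. For a pure state, strong subadditivity would force $g$ to be concave. Here, if $2k$ divides $n$, we may take $g(m)$ to be the distance from $m$ to the nearest multiple of $2k$. The laboratories then gain one ebit per carrier for $k$ transfers, lose one ebit per carrier until they are exactly separable, and repeat this cycle $n/(2k)$ times.

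\end{document}
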